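# Discounting determines when learning conserves volume and when it stabilizes mixed equilibria in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservation laws limit what a group of learning agents can converge to. Geng et al. showed that actor–critic dynamics without exploration preserve a weighted volume in every stochastic game whose agents share one discount factor. We determine the exact scope of this law. For agents with individual discount factors and mirror functions, a weighted volume is conserved for all rewards if and only if their Bellman determinants satisfy an explicit divisibility condition. Under this condition, the asymptotically stable profiles of entropic learning, including those on the boundary, are exactly the strict equilibria. In contrast, if two discount factors differ by any amount, almost every transition kernel admits an open set of rewards with an interior attractor. With two agents, a prescribed fully mixed profile can be made an asymptotically stable equilibrium. It is approached at rate $t^{-1/2}$, which is the fastest possible without exploration.

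**Keywords:** stochastic games; volume conservation; discounting; mixed equilibria; multi-agent reinforcement learning

## 1 Introduction

Agents that learn in a shared environment keep changing the problem that each of them is trying to solve. Their joint behavior may settle, cycle, or become chaotic, and few principles apply across all games. Conservation of phase-space volume is one such principle. A flow that conserves volume cannot draw an open set of initial conditions into a point.

Geng et al. [1] established this principle for actor–critic (AC) learning in stochastic games. Their main theorem concerns entropic actors with no exploration and a common discount factor $\gamma$. It states that, in log-ratio coordinates, the dynamics conserve the volume weighted by $\det(I-\gamma\mathbf T)$, where $\mathbf T$ is the transition matrix induced by the current policies. Hence no fully mixed equilibrium is asymptotically stable.

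Independent learners, however, need not share an update rule or a planning horizon. When their discount factors differ, each has its own determinant, and it is unclear whether any weight serves the whole group. The theorem also leaves open the stability of partially mixed equilibria.

We find a necessary and sufficient condition for conservation, which we call *compatibility* (Theorem 1). Its sufficiency contains the theorem of [1] as a special case. Its necessity holds even if the weight is merely measurable and may depend on the rewards. Under compatibility, we classify all asymptotically stable profiles (Theorem 2). We then show that, for almost every transition kernel, any difference between two discount factors permits robust attractors in the interior of the policy space (Theorem 3). We illustrate both cases in the two environments studied in [1].

## 2 Related Work

For normal-form games, volume preservation by multi-population replicator dynamics goes back to Eshel and Akin [2]. Hofbauer [3] studied the resulting conservative dynamics near interior equilibria, and Ritzberger and Weibull [4] studied asymptotically stable sets. Flokas et al. [5] extended volume preservation to regularized learning and deduced that only strict equilibria are asymptotically stable. Coucheney et al. [6] showed how a penalty term turns conservation into contraction. Our proof of Theorem 2 uses the restriction to faces found in this literature.

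Conservation is known to depend on the form of the dynamics. Dividing replicator growth rates by average payoffs can stabilize the mixed equilibrium of a cyclic $2\times2$ game, as shown by Maynard Smith and Hofbauer [7, 8]. This is the closest precedent for Theorem 3, and the example in Section 5.2 has the same algebraic form. There the denominators come from the Bellman equation, and the learning rule is unchanged. Fujimoto et al. [9] found convergence driven by another asymmetry, that of memory length.

For stochastic games, deterministic learning equations were derived in [10, 11]. Local convergence to strict equilibria is known for policy gradient methods [12] and for AC dynamics [13]. The closest result to ours is Theorem 1 of [1]. Our Lemma A1 is its computation, carried out agent by agent for a general mirror function. The main new steps are the criterion, its necessity, and the construction of interior attractors.

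## 3 Model

### 3.1 Environment

There are $N$ agents, $K$ states, and $M\ge2$ actions $a_1,\dots,a_M$. In state $s$, the joint action $\mathbf a$ gives agent $i$ the reward $R^i(s,\mathbf a)$ and leads to $s'$ with probability $T(s,\mathbf a,s')$. We call $T$ the *kernel*. Agent $i$ has discount factor $\gamma_i\in[0,1)$ and policy $X^i(s,a)$.

Put $n=M-1$ and $d=NKn$, and let $x^i_s\in\mathbb R^n$ list the probabilities $X^i(s,a)$ for $a\ne a_M$. A profile $X$ induces expected rewards $r^i_s$ and a transition matrix $\mathbf T$. Both $r^i_s$ and row $s$ of $\mathbf T$ depend only on $x^1_s,\dots,x^N_s$ and are affine in each of these vectors. Conversely, every real function of this form is the expected reward of some $R^i(s,\cdot)$. We use this fact to specify games.

### 3.2 Learning algorithm

Each agent estimates its action values with a temporal-difference critic and updates its policy by mirror ascent. Agent $i$ uses a mirror function $\varphi^i_s$ in state $s$. We assume that it is smooth on the open simplex, that its Hessian is positive definite, and that its gradient maps onto $\mathbb R^n$. The dual coordinates are $z^i_s=\nabla\varphi^i_s(x^i_s)$, and the matrix $H^i_s=\partial x^i_s/\partial z^i_s$ is symmetric and positive definite.

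Negative entropy gives the *entropic* actors of [1], for which $z^i_s$ consists of log ratios of probabilities. The log barrier is another example. Rescaling $\varphi^i_s$ gives each agent its own learning rate in each state.

## 4 Results

### 4.1 Dynamics of actor–critic learning with individual discount factors

All our results concern the limiting equations for a fast critic and a slow actor derived in [1]. Let $R^i(s,a)$ and $T^i(s,a,s')$ denote averages over the co-players' actions when agent $i$ plays $a$. The critic's values are

$$V^i=(I-\gamma_i\mathbf T)^{-1}r^i,\qquad Q^i(s,a)=R^i(s,a)+\gamma_i\sum_{s'}T^i(s,a,s')V^i(s').\tag{1}$$

Let $D^i_s\in\mathbb R^n$ list the differences $Q^i(s,a)-Q^i(s,a_M)$. Without exploration, the actors follow

$$\dot z=D(z),\qquad z\in\mathbb R^d.\tag{2}$$

The field is smooth and bounded, so it generates a complete flow $\Phi_t$. For entropic actors, Eq. (2) becomes

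$$\dot X^i(s,a)=X^i(s,a)\,[Q^i(s,a)-V^i(s)],\tag{3}$$

which is defined on the closed policy space.

A profile is a Markov perfect *equilibrium* if $Q^i(s,a)\le V^i(s)$ for all $i,s,a$. It is *strict* if it is deterministic and the inequality is strict for every unused action. An *attractor* is a nonempty compact invariant set that is asymptotically stable.

### 4.2 Conservation under compatible discounting

The *Bellman determinant* of agent $i$ is

$$w_i=\det(I-\gamma_i\mathbf T).$$

It is a polynomial in $x$ of degree at most one in each variable. It satisfies $w_i\ge(1-\gamma_i)^K$ on the policy space [1, Lemma A1]. We say that a polynomial *involves* agent $i$ if it depends on some variable of that agent.

**Definition.** The discount factors are *compatible* with the kernel if, for all $i\neq j$, every real irreducible factor of $w_i$ that involves both $i$ and $j$ also divides $w_j$.

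In that case, collect for each $i$ the irreducible factors of $w_i$ that involve $i$. Let $W$ be the product of the distinct factors collected, where scalar multiples are identified and signs are chosen to be positive on the policy space. Thus $W$ is bounded between positive constants.

A *weight* is a measurable function $\rho$ on $\mathbb R^d$ that is bounded between positive constants on each bounded set. It is *conserved* if

$$\int_{\Phi_t(U)}\rho\,dz=\int_U\rho\,dz$$

for all bounded measurable $U$ and all $t\ge0$.

**Theorem 1.** *Fix the kernel, the discount factors, and the mirror functions. The following are equivalent.*

*(i) The discount factors are compatible with the kernel.*

*(ii) A single $C^1$ weight is conserved by Eq. (2) for all rewards.*

*(iii) For every choice of rewards, some weight is conserved by Eq. (2).*

*When these hold, the weight in (ii) is a constant multiple of $W$, and*

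$$\operatorname{div}_{z^i_s}\big(WD^i_s\big)=0\qquad\text{for every agent } i \text{ and state } s.\tag{4}$$

Appendices A.2 and A.3 contain the proof. Each agent's own update conserves the volume weighted by its own determinant. These separate laws combine exactly when there is a function $W$ such that $W/w_i$ does not involve $i$, for every $i$. In other words, the auxiliary game with payoffs $\log w_i$ must be an exact potential game in the sense of [14].

A common discount factor is always compatible, with $W\propto\det(I-\gamma\mathbf T)$. This recovers the theorem of [1], extends it to all the mirror functions above, and shows that its weight is unique. If agent 1 alone controls the transitions, then all discount factors are compatible and $W\propto w_1$.

The conservation law also determines stability on the boundary.

**Theorem 2.** *Suppose that the discount factors are compatible with the kernel. For any rewards, every attractor of Eq. (3) contains a deterministic profile. A profile is asymptotically stable if and only if it is a strict equilibrium.*

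The proof is in Appendix A.4. The stability of strict equilibria is already known [13].

### 4.3 Dissipation under unequal discounting

The loss of a conserved weight does not by itself produce an attractor. The next theorem shows that attractors do occur.

**Theorem 3.** *Let $K\ge2$ and $\gamma_1\ne\gamma_2$. Fix a profile $X^*$ in which agents 1 and 2 are fully mixed in every state. For every kernel outside a closed set of measure zero, Eq. (3) has the following properties.*

*(a) If the remaining agents, if any, are deterministic at $X^*$, there are rewards with $R^1=-R^2$ for which $X^*$ is an asymptotically stable equilibrium. If $N=2$, all other nearby trajectories satisfy $|X(t)-X^*|=\Theta(t^{-1/2})$.*

*(b) If $X^*$ is fully mixed, then for every neighborhood of $X^*$ there are rewards for which that neighborhood contains an attractor.*

*Both conclusions persist under small perturbations of the rewards, kernel, and discount factors. In (a), $X^*$ then moves slightly within its face.*

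The proof is in Appendix A.5. Theorems 2 and 3 together give a dichotomy.

**Corollary 1.** *Let $K\ge2$ and fix the discount factors. For almost every kernel, each of the following is equivalent to $\gamma_1=\dots=\gamma_N$:*

- *every choice of rewards admits a conserved weight;*
- *no choice of rewards gives Eq. (3) an interior attractor;*
- *for every choice of rewards, only strict equilibria are asymptotically stable under Eq. (3).*

The rate in Theorem 3 cannot be improved in any game.

**Proposition 1.** *For arbitrary discount factors and mirror functions, let $z^*$ be a rest point of Eq. (2). There is $\varepsilon>0$ such that*

$$\limsup_{t\to\infty}\sqrt t\,|\Phi_t(z)-z^*|\ge\varepsilon\qquad\text{for almost every } z.$$

### 4.4 Exploration and state visitation

Because Eq. (4) holds for each agent and state separately, it extends to two common variants of the algorithm.

**Proposition 2.** *Suppose that the discount factors are compatible with the kernel.*

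*(a) Let $\dot z^i_s=D^i_s-\eta_iz^i_s$ with exploration rates $\eta_i\ge0$. Let $V^i$ in Eq. (1) be computed from the regularized rewards $r^i_s-\eta_i\varphi^i_s(x^i_s)$. Then the resulting flow satisfies*

$$\int_{\Phi_t(U)}W\,dz=e^{-nK(\eta_1+\dots+\eta_N)t}\int_UW\,dz.$$

*(b) Suppose that $\mathbf T$ is irreducible at interior profiles, with stationary distribution $\pi$. Let $m$ be the sum of the principal minors of $I-\mathbf T$ of order $K-1$. Then the visitation-weighted dynamics $\dot z^i_s=\pi(s)D^i_s$ conserve $mW$.*

Part (a) uses a soft critic as in [15]. It differs from the critic of [1] when $\eta_i>0$. Both propositions are proved in Appendix A.6.

## 5 Examples

### 5.1 Two-state Matching Pennies

In this environment from [1], the state switches between A and B exactly when agent 1 plays heads. Only one agent controls the kernel. Theorem 1 therefore gives the conserved weight

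$$W=1-\gamma_1+\gamma_1\,[X^1(\mathrm A,\mathrm H)+X^1(\mathrm B,\mathrm H)]$$

for every $\gamma_2$. No choice of rewards or discount factors makes a mixed equilibrium of Eq. (3) asymptotically stable.

### 5.2 Matching Pennies with environmental feedback

Now take the kernel of the Prisoner's Dilemma in [1]. State A persists only if both agents choose their first action, which they do with probabilities $x$ and $y$. State B returns to A with probability $q$, regardless of actions. Then

$$w_i\propto1-\kappa_ixy,\qquad \kappa_i=\frac{\gamma_i}{1+\gamma_iq},$$

so compatibility holds if and only if $\gamma_1=\gamma_2$.

Use the rewards $r^1_{\mathrm A}=-r^2_{\mathrm A}=(2x-1)(2y-1)$, and zero rewards in B. Policies in B stay constant. By Lemma A1, Eq. (3) in state A reads

$$\dot x=x(1-x)\frac{(2y-1)(2-\kappa_1y)}{1-\kappa_1xy},\qquad \dot y=-y(1-y)\frac{(2x-1)(2-\kappa_2x)}{1-\kappa_2xy}.$$

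Put $\chi(x,y)=(1-\kappa_1xy)/(1-\kappa_2xy)$ and

$$E=\int_{1/2}^x\frac{(2u-1)(2-\kappa_2u)\,\chi(u,\frac12)}{u(1-u)}\,du+\int_{1/2}^y\frac{(2u-1)(2-\kappa_1u)\,\chi(\frac12,\frac12)}{u(1-u)\,\chi(\frac12,u)}\,du.$$

Then $\dot E$ is a positive multiple of

$$(2x-1)(2y-1)\Big[\chi(x,\tfrac12)\chi(\tfrac12,y)-\chi(\tfrac12,\tfrac12)\chi(x,y)\Big].$$

If $\gamma_1=\gamma_2$, the bracket vanishes and the nonconstant interior trajectories are cycles. If $\gamma_1<\gamma_2$, then

$$\partial_x\partial_y\log\chi=\frac{\kappa_2}{(1-\kappa_2xy)^2}-\frac{\kappa_1}{(1-\kappa_1xy)^2}>0.$$

Hence $\dot E<0$ off the lines $x=\frac12$ and $y=\frac12$. In the open square, their union contains no complete orbit except $(\frac12,\frac12)$. Since $E\to\infty$ at the boundary, LaSalle's principle shows that every interior trajectory converges to this point, however small the gap between the discount factors.

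## 6 Discussion

Volume conservation depends jointly on the agents' horizons and on how they share control of the environment. It does not depend on their mirror functions or learning rates. In almost every environment, a common horizon is exactly what rules out interior attractors.

Unequal horizons can stabilize learning in a different way from exploration. Exploration can give exponential convergence, but it generally displaces the equilibrium. Unequal discounting can give convergence to an exact equilibrium, but no faster than $t^{-1/2}$.

For $N\ge3$, Theorem 3(b) provides a small interior attractor, and we do not claim that it is a single point. We have also not analyzed sampling noise or a critic of finite speed. Both may compete with the weak damping found here.

## Appendix A Results

### A.1 Divergence of the learning dynamics

A prime on a map denotes its Jacobian, and $e_s$ is a standard basis vector. Let $\Delta^i_s$ be the $n\times K$ matrix with rows $T^i(s,a,\cdot)-T^i(s,a_M,\cdot)$. Put

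$$G_i=(I-\gamma_i\mathbf T)^{-1},\qquad c^i_{ss'}=\Delta^i_sG_ie_{s'}\in\mathbb R^n.$$

**Lemma A1.** *For every agent $i$ and all states $s,s'$,*

$$D^i_s=\nabla_{x^i_s}r^i_s+\gamma_i\sum_{\sigma}c^i_{s\sigma}\,r^i_{\sigma},\tag{A1}$$

$$\frac{\partial D^i_s}{\partial x^i_{s'}}=\gamma_ic^i_{ss'}(D^i_{s'})^\top,\qquad \nabla_{x^i_s}\log w_i=-\gamma_ic^i_{ss},\tag{A2}$$

$$\operatorname{div}_{z^i_s}D^i_s=-D^i_s\cdot\nabla_{z^i_s}\log w_i.\tag{A3}$$

*Proof.* Equation (1) gives $D^i_s=\nabla_{x^i_s}r^i_s+\gamma_i\Delta^i_sV^i$, which is (A1). In this expression, only $V^i$ depends on agent $i$'s policy. Differentiating $V^i=r^i+\gamma_i\mathbf TV^i$ yields $\partial V^i/\partial x^i_{s'}=G_ie_{s'}(D^i_{s'})^\top$, which proves the first identity in (A2). The second is Jacobi's formula, since $x^i_s$ enters only row $s$ of $\mathbf T$. Finally, $H^i_s$ is symmetric, so both sides of (A3) equal $\gamma_i(D^i_s)^\top H^i_sc^i_{ss}$. ∎

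This proof also applies when the action sets depend on the agent and the state.

**Lemma A2.** *Consider a two-agent game with a rest point $z^*$, and write $(p,q)=(z^1-z^{1*},z^2-z^{2*})$. Let $\Omega$ be the matrix of mixed derivatives $\partial_p\partial_q\log(w_1/w_2)$ at $z^*$. There is a smooth function $f$ such that, along the flow near $z^*$,*

$$-\operatorname{div}D=\dot f+\dot p^\top\Omega\,q+O(|(p,q)|^3).\tag{A4}$$

*Proof.* Put $\ell=\log(w_1/w_2)$. By (A3),

$$-\operatorname{div}D=\frac{d}{dt}\log w_2+\dot p\cdot\nabla_p\ell.$$

We have $\nabla_p\ell(p,q)=\nabla_p\ell(p,0)+\Omega q+O(|(p,q)|^2)$ and $\dot p=O(|(p,q)|)$. Take $f=\log w_2+\ell(p,0)$. ∎

We use the following classical results [16, Chapter 3; 17, Appendix 7].

*Center manifolds.* At a rest point of a smooth field, for every finite $k$, there is a locally invariant $C^k$ manifold tangent to the center subspace.

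*Normal forms.* Let $\dot u=F_1u+F_2(u)+F_3(u)+O(|u|^4)$ in complex coordinates. Here $(F_1u)_k=-\mathrm i\lambda_ku_k$ with real $\lambda_k$, and $F_j$ is homogeneous of degree $j$ in $(u,\bar u)$. Suppose that $\sum_km_k\lambda_k\ne0$ for all integer vectors with $0<\sum_k|m_k|\le4$. Then a cubic polynomial change $u=v+h(v)+O(|v|^3)$ gives

$$\dot v_k=v_k\Big(-\mathrm i\lambda_k+\sum_lb_{kl}|v_l|^2\Big)+O(|v|^4).\tag{A5}$$

The change depends smoothly on parameters. Its quadratic part $h$ is the unique solution of $h'F_1v-F_1h=F_2$. It is obtained by dividing the coefficient of $u^\mu\bar u^\nu$ in $F_{2,k}$ by $\mathrm i(\lambda_k-(\mu-\nu)\cdot\lambda)$. Substitution shows that

$$b_{kl}\text{ is the coefficient of }u_k|u_l|^2\text{ in component }k\text{ of }F_3+F_2'h.\tag{A6}$$

For a Hamiltonian field, Birkhoff's normal form theorem gives $\operatorname{Re}b_{kl}=0$.

### A.2 Conservation under compatible discounting

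We prove (i)⇒(ii) and uniqueness in Theorem 1.

Assume (i). The polynomial $w_i$ has degree at most one in each variable, so it has no repeated factor. Every factor of $w_i$ that involves $i$ divides $W$, by definition. Conversely, let $P$ be an irreducible factor of $W$ that involves $i$. For some $j$, it divides $w_j$ and involves $j$. If $j\ne i$, compatibility shows that it also divides $w_i$.

Thus $W/w_i$ does not involve $i$, and (A3) gives Eq. (4). Summing over agents and states yields $\operatorname{div}(WD)=0$. By Liouville's formula, $W$ is conserved.

Now let $\rho$ be any weight as in (ii). Since $\operatorname{div}(\rho D)=0$, we have $D\cdot\nabla\log(\rho/W)=0$ for all rewards. Given $z^*$ and any $g\in\mathbb R^d$, choose $r^i_s=g^i_s\cdot(x^i_s-x^{i*}_s)$. Then $D(z^*)=g$ by (A1). Hence $\rho/W$ is constant.

The implication (ii)⇒(iii) is immediate. ∎

### A.3 Necessity of compatible discounting

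We assume that (i) fails and construct rewards for which no weight is conserved.

**Step 1: a nonzero mixed derivative.** After relabeling, some irreducible factor $P$ of $w_1$ does not divide $w_2$, and depends on a variable $x$ of agent 1 and a variable $y$ of agent 2. By the degree bound, $w_1/P$ depends on neither variable. Therefore

$$\partial_x\partial_y\log w_1=\frac{PP_{xy}-P_xP_y}{P^2}.$$

If this were identically equal to $\partial_x\partial_y\log w_2$, clearing denominators would show that $P$ divides $w_2^2P_xP_y$. This is impossible, because $P$ is prime and $P_x,P_y$ are nonzero and of lower degree.

Hence the matrix $\Omega=\partial_{z^1}\partial_{z^2}\log(w_1/w_2)$ is nonzero at some interior point $z^*$. Give agents $3,\dots,N$ zero rewards. They never move and contribute nothing to $\operatorname{div}D$. We may therefore hold them at $z^*$ and work with a two-agent game, using $(p,q)$ as in Lemma A2.

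Let $\Omega_{\tau\sigma}$ be the block of $\Omega$ for agent 1 in state $\tau$ and agent 2 in state $\sigma$. We choose a state $\sigma$ and vectors $p^\circ_\sigma,q^\circ_\sigma,b\in\mathbb R^n$ as follows.

*Case 1: some $\Omega_{\sigma\sigma}\ne0$.* Choose $p^\circ_\sigma,q^\circ_\sigma$ with $p_\sigma^{\circ\top}\Omega_{\sigma\sigma}q^\circ_\sigma\neq0$, and put $b=0$.

*Case 2: otherwise.* Then $\Omega_{\tau\sigma}\ne0$ for some $\tau\ne\sigma$. Differentiating Jacobi's formula gives

$$\partial_{x^1_\tau}\partial_{x^2_\sigma}\log w_i=-\gamma_i^2\,(\Delta^1_\tau G_ie_\sigma)(\Delta^2_\sigma G_ie_\tau)^\top.$$

This matrix is nonzero for $i=1$ or $i=2$, so $\gamma_1c^1_{\tau\sigma}\ne0$ or $\gamma_2c^2_{\sigma\tau}\ne0$. Exchanging the agents replaces $\Omega$ by $-\Omega^\top$. After exchanging the agents and the two states if necessary, we have $\gamma_1c^1_{\tau\sigma}\ne0$. Choose $q^\circ_\sigma$ with $\Omega_{\tau\sigma}q^\circ_\sigma\ne0$, any $p^\circ_\sigma\ne0$, and $b$ with $b^\top q^\circ_\sigma=1$.

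**Step 2: a rest point with a single oscillation.** Put $\hat x=x-x^*$, and evaluate all matrices and the vectors $c^1_{s\sigma}$ at $z^*$. For $n\times n$ matrices $A_s,B_s$, define

$$r^1_s=\big(\hat x_s^{1\top}A_s+\mathbf 1_{\{s=\sigma\}}b^\top\big)(H^2_s)^{-1}\hat x^2_s,\qquad r^2_s=\hat x_s^{2\top}B_s(H^1_s)^{-1}\hat x^1_s.$$

By (A1), $z^*$ is a rest point with linearization

$$\dot p_s=A_sq_s+\gamma_1c^1_{s\sigma}b^\top q_\sigma,\qquad \dot q_s=B_sp_s.$$

In state $\sigma$, take bases for the two agents that begin with $p^\circ_\sigma$ and $q^\circ_\sigma$. In these bases, set

$$A_\sigma+\gamma_1c^1_{\sigma\sigma}b^\top=I,\qquad B_\sigma=\operatorname{diag}(-1,1,\dots,1).$$

For $s\ne\sigma$, set $A_s=C_s/\delta$ and $B_s=\delta I$, where $\delta>0$ and $C_s$ is close to $I$.

The linearization is block triangular in the states. It has simple eigenvalues $\pm\mathrm i$, and all its other eigenvalues are close to $\pm1$. It has the solution $(p^\circ\sin t,\;q^\circ\cos t)$, where for $s\ne\sigma$

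$$p^\circ_s=\gamma_1(b^\top q^\circ_\sigma)(I+C_s)^{-1}c^1_{s\sigma},\qquad q^\circ_s=-\delta p^\circ_s.$$

As $\delta\to0$, the number $\omega=p^{\circ\top}\Omega q^\circ$ tends to $\sum_sp_s^{\circ\top}\Omega_{s\sigma}q^\circ_\sigma$. In Case 1 this limit is nonzero. In Case 2, $p^\circ_\tau$ ranges over an open set as $C_\tau$ varies near $I$, so we can choose $C_\tau$ to make the limit nonzero. Fix a small $\delta$ with $\omega\ne0$.

**Step 3: unbounded change of volume.** The center manifold is two-dimensional. By the normal form, it has a complex coordinate $v$ with

$$\dot v=\mathrm iv+O(|v|^3),\qquad (p,q)=(p^\circ\operatorname{Im}v,\;q^\circ\operatorname{Re}v)+O(|v|^2).$$

On it,

$$\dot p^\top\Omega q=\omega(\operatorname{Re}v)^2+O(|v|^3)=\frac\omega2|v|^2+\frac\omega4\frac{d}{dt}\operatorname{Im}(v^2)+O(|v|^3).$$

Liouville's formula states that $\log\det\Phi_t'$ is the integral of $\operatorname{div}D$ along the orbit. Combining it with (A4), every orbit segment in a sufficiently small disc $|v|\le\varepsilon_0$ satisfies

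$$|\log\det\Phi_t'|\ge\frac{|\omega|}4\int_0^t|v|^2\,dt'-C,\qquad \Big|\frac d{dt}\log|v|\Big|\le C|v|^2,$$

for a constant $C$.

Start at $|v|=\varepsilon\in(0,\varepsilon_0)$. If the orbit reaches the rim of the disc, then $\int|v|^2\ge C^{-1}\log(\varepsilon_0/\varepsilon)$ by that time. If it never does, then $\int_0^\infty|v|^2=\infty$. Indeed, a finite integral would make $|v|$ converge to a positive limit, a contradiction. Letting $\varepsilon\to0$, we conclude that $|\log\det\Phi_t'|$ is unbounded over orbit segments contained in a fixed open ball $U\subset\mathbb R^d$.

Suppose that a weight $\rho$ were conserved. For each $t$, a change of variables gives

$$\rho(\Phi_t(z))\det\Phi_t'(z)=\rho(z)\qquad\text{almost everywhere}.$$

Thus $|\log\det\Phi_t'|$ is bounded, independently of $t$, almost everywhere on the open set $U\cap\Phi_t^{-1}(U)$. By continuity, the bound holds everywhere on that set. This contradiction completes the proof of Theorem 1. ∎

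### A.4 Proof of Theorem 2

Each face of the policy space is invariant under Eq. (3) and carries the dynamics of the game with restricted action sets. On the face, $W/w_i$ still does not involve $i$. By Lemma A1, the restriction of $W$ is conserved in the log-ratio coordinates of the face.

Let $\Gamma$ be an attractor, and let $\mathcal F$ be a face of minimal dimension that meets it. Suppose that $\dim\mathcal F>0$. Then $\Gamma\cap\mathcal F$ is a compact subset of the relative interior of $\mathcal F$. By asymptotic stability, it has a relatively open neighborhood $U$ whose forward orbits stay in a compact part of that interior and converge to $\Gamma\cap\mathcal F$.

The union of these orbits has finite weighted volume. By Poincaré's recurrence theorem, almost every point of $U$ is recurrent. However, $U\setminus\Gamma$ is nonempty and relatively open, and none of its points is recurrent. Hence $\mathcal F$ is a vertex.

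In particular, an asymptotically stable profile $X^*$ is deterministic. Consider the edge on which agent $i$, in state $s$, mixes its prescribed action with another action $a$. Use the prescribed action as the reference. Conservation in one dimension says that $WD$ is constant along this edge. If $Q^i(s,a)\ge V^i(s)$ at $X^*$, then $D\ge0$ on the whole edge, so no orbit inside the edge converges to $X^*$. Thus $X^*$ is strict.

Conversely, near a strict equilibrium, Eq. (3) makes the probability of every unused action decay exponentially. ∎

### A.5 Proof of Theorem 3

In Steps 1–4, agents $3,\dots,N$ are held at $X^*$, so agents 1 and 2 play a two-agent game.

**Step 1: adapted coordinates.** For each state, choose $L_s$ with $L_s^\top H^1_sL_s=I$ at $X^*$. Put

$$z^1_s-z^{1*}_s=L_sp_s,\qquad \xi_s=L_s^\top(x^1_s-x^{1*}_s).$$

Then $\xi_s=p_s+O(|p_s|^2)$. Moreover, $\xi_s$ is the gradient of a function of $p_s$, since its Jacobian is symmetric. Define $\tilde L_s,q_s,\zeta_s$ in the same way for agent 2. At $X^*$, let

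$$\alpha_s=L_s^{-1}c^1_{ss},\qquad \beta_s=\tilde L_s^{-1}c^2_{ss},\qquad \Omega_s=\partial_{p_s}\partial_{q_s}\log(w_1/w_2).$$

We require, for every $s$,

$$\alpha_s^\top\Omega_s\beta_s\neq0,\qquad \det\begin{pmatrix}\Omega_s&\alpha_s\\ \beta_s^\top&0\end{pmatrix}\ne0.\tag{A7}$$

Both expressions are rational functions of the kernel, defined on the whole polytope of kernels. To show that they vanish only on a closed null set, it suffices to find, for each $s$, one kernel where they are nonzero.

Choose $s'\ne s$, and send every state other than $s$ to $s'$. Let $s$ persist with expected probability

$$\theta=\tfrac12+\varepsilon(\xi_{s,1}+\zeta_{s,1}+\xi_s\cdot\zeta_s),$$

and otherwise move to $s'$. This defines a kernel for small $\varepsilon>0$, with $w_i=(1-\gamma_i)(1-\gamma_i\theta)$. The vectors $\alpha_s$ and $\beta_s$ are nonzero multiples of the first basis vector, and

$$\Omega_s=\varepsilon\Big(\frac{2\gamma_2}{2-\gamma_2}-\frac{2\gamma_1}{2-\gamma_1}\Big)I+O(\varepsilon^2).$$

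Since $\gamma_1\ne\gamma_2$, both expressions in (A7) are nonzero for small $\varepsilon$.

Now fix any kernel satisfying (A7). We may multiply $L_s$ and $\tilde L_s$ on the right by orthogonal matrices. First arrange that only the first components of $\alpha_s$ and $\beta_s$ are nonzero. Then (A7) says that the first diagonal entry of $\Omega_s$ is nonzero and that the complementary block is invertible. Next, diagonalize that block by a singular value decomposition.

Index the coordinates by $k=1,\dots,nK$, and let $s(k)$ be the state to which $k$ belongs. Call the first index of each state its *leader* and the other indices its *followers*. We have arranged that all diagonal entries $\Omega_{kk}$ are nonzero, and that $\alpha_s$ and $\beta_s$ vanish at followers.

**Step 2: the rewards.** Choose rationally independent numbers $\lambda_k$ with $\lambda_k\Omega_{kk}>0$. Take $1\le|\lambda_k|\le2$ for followers and $|\lambda_k|\ge\Lambda$ for leaders, where $\Lambda$ will be large. Set

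$$r^1_s=-r^2_s=r_s:=\sum_{k:\,s(k)=s}\lambda_k\xi_k\zeta_k.$$

With $u_k=p_k+\mathrm iq_k$, Eq. (A1) gives

$$\dot u_k=\underbrace{-\mathrm i\lambda_k(\xi_k+\mathrm i\zeta_k)}_{F^0_k}+\underbrace{\sum_sg_{ks}\,r_s}_{F^1_k},$$

where the smooth functions $g_{ks}$ do not depend on $\lambda$. By (A2),

$$g_{k,s(k)}=-\partial_{\xi_k}\log w_1+\mathrm i\,\partial_{\zeta_k}\log w_2.\tag{A8}$$

At the origin, this is the corresponding component of $\gamma_1\alpha_s-\mathrm i\gamma_2\beta_s$. Hence $g_{k,s(k)}(0)=0$ for every follower $k$.

The origin is a rest point with linear part $-\mathrm i\lambda_ku_k$, so the normal form (A5) applies.

**Step 3: the damping coefficients.** We claim that

$$\operatorname{Re}b_{kl}=-\tfrac18\lambda_k\Omega_{kk}\,\delta_{kl}+O(1/\Lambda).\tag{A9}$$

Write $h=h^0+h^1$, corresponding to $F_2=F^0_2+F^1_2$. The field $F^0$ is Hamiltonian for the form $\sum_k\lambda_k^{-1}dp_k\wedge dq_k$, because $\xi$ and $\zeta$ are gradients. Hence $F_3^0+(F_2^0)'h^0$ contributes nothing to the real parts in (A6).

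Let superscripts in parentheses denote homogeneous Taylor terms. The remaining terms in component $k$ of $F_3+F_2'h$ are

$$\mathrm{I}=\sum_sg^{(1)}_{ks}r^{(2)}_s,\qquad \mathrm{II}=(F^0_{2,k})'h^1,\qquad \mathrm{III}=\sum_sg_{ks}(0)\Big[r_s^{(3)}+(r_s^{(2)})'h\Big].$$

Here

$$r_s^{(2)}=\sum_{m:\,s(m)=s}\frac{\lambda_m}{4\mathrm i}\,(u_m^2-\bar u_m^2).$$

Thus $r^{(2)}_s$ and $h^1$ consist only of *squares* $u_m^2$ and $\bar u_m^2$. Also, $F^0_{2,m}$ and $h^0_m$ involve only variables of the state $s(m)$.

*Off-diagonal entries.* Every monomial of I and II contains a square, whereas $u_ku_l\bar u_l$ contains none when $k\ne l$.

In III, each monomial of the bracket for state $s$ either involves only variables of $s$, or is a variable of $s$ times a square. In both cases, it can equal $u_k|u_l|^2$ only if $s(k)=s(l)=s$. Its prefactor is then $g_{k,s(k)}(0)$. Hence III contributes nothing to $b_{kl}$ when $k$ is a follower.

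It follows that, for $k\neq l$, $\operatorname{Re}b_{kl}$ can be nonzero only if $l$ is a follower and $k$ is the leader of its state.

*Diagonal entries of followers.* Let $k$ be a follower. By (A8), the contribution of I to $\operatorname{Re}b_{kk}$ is

$$\operatorname{Re}\Big[\frac{\lambda_k}{4\mathrm i}\cdot\frac12(\partial_{p_k}+\mathrm i\partial_{q_k})\,g_{k,s(k)}(0)\Big]=-\frac18\lambda_k\Omega_{kk}.$$

In II, the coefficients of $F^0_{2,k}$ are bounded independently of $\Lambda$. To produce $u_k^2\bar u_k$, they multiply the coefficient of $u_k^2$ in $h^1_m$ or $\overline{h^1_m}$, with $s(m)=s(k)$. These coefficients have modulus

$$\frac{|g_{m,s(m)}(0)|\,|\lambda_k|}{4\,|\lambda_m\mp2\lambda_k|}.$$

This is zero if $m$ is a follower and $O(1/\Lambda)$ if $m$ is the leader. Hence (A9) holds for $b_{kk}$.

*Remaining entries.* Changing to the coordinates $v$ alters the divergence by the time derivative of a smooth function, namely the logarithm of the Jacobian determinant. Thus (A4) holds for the field (A5), with a different $f$. The divergence of (A5) is

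$$2\sum_{k,l}(1+\delta_{kl})\operatorname{Re}b_{kl}\,|v_l|^2+O(|v|^3).$$

Average (A4) over the circle on which $|v_l|=\varepsilon$ and all other coordinates vanish. There the field is a uniform rotation up to $O(\varepsilon^3)$, so $\dot f$ has average $O(\varepsilon^3)$. The term $\dot p^\top\Omega q$ has average $\frac12\lambda_l\Omega_{ll}\varepsilon^2+O(\varepsilon^3)$. Letting $\varepsilon\to0$ gives

$$2\operatorname{Re}b_{ll}+\sum_{k\ne l}\operatorname{Re}b_{kl}=-\tfrac14\lambda_l\Omega_{ll}.$$

If $l$ is a leader, the sum vanishes, and (A9) holds for $b_{ll}$ without an error term. If $l$ is a follower, the sum has at most one nonzero term. By the estimate for $b_{ll}$, that term is $O(1/\Lambda)$. This proves (A9).

**Step 4: stability and persistence.** Fix $\Lambda$ so large that the quadratic form with matrix $(\operatorname{Re}b_{kl})$ is negative definite. The function $E=\sum_k|v_k|^2$ satisfies

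$$\dot E=2\sum_{k,l}\operatorname{Re}b_{kl}\,|v_k|^2|v_l|^2+O(|v|^5).$$

Therefore, near the rest point,

$$-CE^2\le\dot E\le-cE^2\tag{A10}$$

for some $c,C>0$. Since $E$ is comparable to the squared distance from that point, the point is asymptotically stable and the distance is $\Theta(t^{-1/2})$.

The Jacobian $J$ at the rest point is invertible, so the rest point persists in nearby two-agent games. By (A2), at any interior rest point the derivative of $D^i$ with respect to agent $i$'s own variables vanishes. Thus $J$ has two zero diagonal blocks and is similar to $-J$. As $J$ is real, its spectrum is symmetric about the imaginary axis. Its simple imaginary eigenvalues therefore remain imaginary.

The normal form varies smoothly with the game. Hence (A10) holds uniformly for nearby games, with $E$ depending smoothly on the game. This proves the theorem for $N=2$.

**Step 5: part (a) for $N\ge3$.** Give each agent $j\ge3$ reward 1 for its action prescribed by $X^*$, and reward 0 otherwise. At $X^*$, its value $V^j$ is the same in every state, so each unused action has $Q^j-V^j=-1$.

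Let $m$ be the total probability of these unused actions. Near $X^*$,

$$\dot m\le-m/2,\qquad \dot E\le-cE^2+C'm$$

for some $C'>0$. Hence $E+4C'm$ is a strict Lyapunov function. No action has $Q^i>V^i$ at $X^*$, so $X^*$ is an equilibrium. The same argument applies to nearby games.

**Step 6: part (b) for $N\ge3$.** For each agent $j\ge3$, define coordinates $y^j$ and $\upsilon^j=y^j+O(|y^j|^2)$ in the way that $p$ and $\xi$ were defined. With the conventions $\upsilon^2=\xi$ and $\upsilon^{N+1}=0$, set

$$r^1_s=-r^2_s=\sum_{k:\,s(k)=s}\lambda_k(\xi_k-\upsilon^3_k)\zeta_k,\qquad r^j_s=\varepsilon\,\upsilon^j_s\cdot(\upsilon^{j+1}_s-\upsilon^{j-1}_s)\quad(j\ge3).$$

For fixed small $y=(y^3,\dots,y^N)$, agents 1 and 2 play a game close to that of Step 2. Its rest point is $\xi=\upsilon^3$, $\zeta=0$. Let $E(p,q,y)$ be the Lyapunov function supplied by Step 4. Then $\xi=\upsilon^3+O(\sqrt E)$. By (A1), the full system satisfies

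$$\dot E\le-cE^2+O(\varepsilon),\qquad \dot y=\varepsilon\big[Sy+O(|y|^2+\sqrt E)\big].$$

Here $(Sy)^3=y^4-y^3$ and $(Sy)^j=y^{j+1}-y^{j-1}$ for $j\ge4$, with $y^{N+1}=0$.

For complex $y$, we have $\operatorname{Re}(\bar y\cdot Sy)=-|y^3|^2$. An eigenvector whose eigenvalue had nonnegative real part would therefore have $y^3=0$. The eigenvalue equations would then give $y^4=\dots=y^N=0$ in turn. So all eigenvalues of $S$ have negative real part. Hence there is a positive definite quadratic form $Y(y)$ whose derivative along $Sy$ is $-|y|^2$.

Consider the compact region

$$\mathcal B=\{E\le\delta_1,\ Y\le\delta_2\}$$

near $X^*$. Choose $\delta_2$ small, and then $\delta_1$ much smaller. Then $\mathcal B$ lies in the prescribed neighborhood, and $\dot Y<0$ on the part of $\mathcal B$ where $Y=\delta_2$, for every $\varepsilon>0$. Finally, choose $\varepsilon$ so small that $\dot E<0$ on the part where $E=\delta_1$.

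The flow now maps $\mathcal B$ into its interior, so $\bigcap_{t\ge0}\Phi_t(\mathcal B)$ is an attractor. The strict inequalities on the boundary of $\mathcal B$ persist in nearby games. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By (A3), $\operatorname{div}D=-g(z)\cdot D$ for a smooth vector function $g$. Since $D(z^*)=0$, in the unit ball around $z^*$ we have

$$\operatorname{div}D\ge-g(z^*)\cdot\dot z-C|z-z^*|^2.$$

Choose $\varepsilon\in(0,1]$ with $C\varepsilon^2<d/2$. For integers $m\ge1$, let

$$U_m=\{z:\ |z|\le m,\ \ |\Phi_t(z)-z^*|\le\varepsilon t^{-1/2}\text{ for all }t\ge m\}.$$

Integrating the inequality from time $m$ gives $\det\Phi_t'\ge c_mt^{-C\varepsilon^2}$ on $U_m$, for some $c_m>0$. Hence

$$c_mt^{-C\varepsilon^2}\operatorname{vol}(U_m)\le\operatorname{vol}(\Phi_t(U_m))=O(t^{-d/2}).$$

Letting $t\to\infty$ shows that $U_m$ is null. Every $z$ that violates the conclusion belongs to some $U_m$. ∎

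*Proof of Proposition 2.* (a) Put $F^i_s=D^i_s-\eta_iz^i_s$. By convexity, $|\varphi^i_s(x^i_s)|=O(1+|z^i_s|)$, so the flow is complete. Since $\nabla\varphi^i_s=z^i_s$, differentiating the regularized Bellman equation gives

$$\partial V^i/\partial x^i_s=G_ie_s(F^i_s)^\top.$$

The proof of Lemma A1 then yields

$$\operatorname{div}_{z^i_s}F^i_s=-F^i_s\cdot\nabla_{z^i_s}\log w_i-n\eta_i.$$

Thus $\operatorname{div}(WF)=-nK\big(\sum_i\eta_i\big)W$, and Liouville's formula gives the claim.

(b) Let $m_s$ be the minor of $I-\mathbf T$ obtained by deleting row and column $s$. For an irreducible chain, $m_s>0$ and $\pi(s)=m_s/m$. The minor $m_s$ does not depend on the policies in state $s$. By Eq. (4),

$$\operatorname{div}_{z^i_s}\big(mW\pi(s)D^i_s\big)=m_s\operatorname{div}_{z^i_s}\big(WD^i_s\big)=0.$$

Summing over agents and states completes the proof. ∎
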